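# Exact Learning Rates for Coefficient Regularized Support Vector Machines Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning rate of support vector machines regression (SVMR) with an $l^q$ coefficient regularizer, for every $0<q<\infty$, under the standard approximation, variance and capacity assumptions. The upper and lower bounds for the expected error agree up to a constant, logarithmic factors included. The lower bound holds for all regularization parameters at once. For $q\ge1$ the exponent does not depend on $q$ and is strictly larger than the one obtained by Tong, Chen and Yang. We also find the best exponent for bounds with exponential confidence, which can be smaller than the exponent in expectation.

## 1. Introduction

Let $X$ be a compact subset of a Euclidean space, let $Y=[-M,M]$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, be an independent sample from a distribution $\rho$ on $Z=X\times Y$. Fix $\varepsilon\ge0$. With the $\varepsilon$-insensitive loss $V(y,t)=(|y-t|-\varepsilon)_+$, the generalization error and the empirical error of $f$ are
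$$\mathcal E(f)=\int_ZV(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$
Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. The classical SVMR is
$$\tilde f_{\mathbf z,\mu}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\mu\|f\|_K^2\}.\tag{1}$$
Our subject is the scheme that penalizes the expansion coefficients instead.

**Definition 1.** For $0<q<\infty$ and $\alpha\in\mathbb R^m$, put $f_\alpha=\sum_i\alpha_iK_{x_i}$ and $\|\alpha\|_q^q=\sum_i|\alpha_i|^q$. Given $\lambda>0$, the coefficient regularized SVMR is
$$f_{\mathbf z,\lambda}=f_{\alpha^{\mathbf z}},\qquad \alpha^{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_q^q\}.\tag{2}$$
Any measurable choice of a global minimizer is allowed.

The closest earlier work is that of Tong, Chen and Yang [1]. They assume an approximation exponent $\beta$, a variance exponent $s$ and a capacity exponent $p$; see (5)–(7) below. For $q\ge1$, their Theorem 17 bounds the excess error of the projected estimator, with confidence $1-\delta$, by
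$$C\log\frac3\delta\; m^{-\min\{2\beta/(1+\beta),\,\theta_0\}},\qquad \frac1{\theta_0}=2-s+\frac p\beta+\frac{ps}2+\frac pq.\tag{3}$$
This removed a condition on the marginal distribution that was needed in [2].

More is known for the least squares loss. Covering numbers of $l^1$ coefficient balls are estimated from the smoothness of the kernel in [3, 4], and rates independent of $q$ are obtained for Gaussian kernels in [5]. The oracle inequalities of [6, 7] allow Lipschitz losses, but their hypothesis space and norm do not depend on the sample. We know of no improvement of (3) under the assumptions of [1], and of no matching lower bound for (2).

In this paper we keep those assumptions and replace $\theta_0$, for all $q\ge1$, by the exponent $\theta$ given by
$$\frac1\theta=2-s+\frac p{2\beta}+\frac{ps}4.\tag{4}$$
The worst-case expected error has exact order $m^{-\theta}$ for $q>1$, and $((\log m)^{p/4}/m)^\theta$ for $q=1$. We also find the exact order for $0<q<1$. The restriction $2\beta/(1+\beta)$ disappears in expectation, but we show that it is necessary in any bound of the form (3). The upper bounds are in Theorem 10 and the lower bounds in Theorem 12.

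## 2. Error Decomposition and Hypothesis Error

Let $\pi(f)$ be the pointwise projection of $f$ onto $[-M-\varepsilon,M+\varepsilon]$. Projection does not increase the loss. Let $f^*$ be a minimizer of $\mathcal E$ among measurable functions, with values in this interval. Put
$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f^*),\qquad\mathcal R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*),$$
$$h_f(x,y)=V(y,\pi(f)(x))-V(y,f^*(x)).$$
Then $|h_f|\le B:=2(M+\varepsilon)$.

Write $\mathcal N(\mathcal F,d,\eta)$ for the least number of $d$-balls of radius $\eta$ that cover $\mathcal F$. For $\mathbf u\in X^n$, let $d_{\mathbf u}(f,g)^2=\frac1n\sum_i|f(u_i)-g(u_i)|^2$. Let $\mathcal B_1$ be the unit ball of $\mathcal H_K$. The assumptions of [1] are that, for some $0<\beta\le1$, $0\le s\le1$ and $0<p<2$,
$$D(\mu):=\min_{f\in\mathcal H_K}\{\mathcal R(f)+\mu\|f\|_K^2\}\le c_\beta\mu^\beta\quad\text{for all }\mu>0,\tag{5}$$
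$$\mathbb Eh_f^2\le c_s(\mathbb Eh_f)^s\quad\text{for all measurable }f,\tag{6}$$
$$\log\mathcal N(\mathcal B_1,d_{\mathbf u},\eta)\le c_p\eta^{-p}\quad\text{for all }n,\ \mathbf u\in X^n,\ \eta>0.\tag{7}$$
The minimizer in (5) is denoted by $f_\mu$. The positive constants $C,c$ may change from line to line and depend only on $M,\varepsilon,\kappa,q$ and the parameters in (5)–(7).

Throughout the paper,
$$a=\frac2p,\qquad b=\Big(\frac1q-1\Big)_+,\qquad \nu=\frac1{a+b},\qquad \ell_n=\begin{cases}1,&q>1,\\(\log n)^{b+1/2},&q\le1.\end{cases}$$
Note that $a>1$ and $\nu<\min\{1,q\}$. For $\alpha\in\mathbb R^n$ let $|\alpha|_*=n^{(1-1/q)_+}\|\alpha\|_q$, so that $\|\alpha\|_1\le|\alpha|_*$.

To a target accuracy $r\in(0,1]$ we attach the parameters
$$\mu=r^{1/\beta},\qquad N=(\mu r)^{-1/a},\qquad A=\frac{N^b}\mu,\qquad\lambda(r)=r\,m^{(q-1)_+}A^{-q}.\tag{8}$$
With this choice,
$$\lambda(r)\|\alpha\|_q^q=r\,(|\alpha|_*/A)^q,\qquad\alpha\in\mathbb R^m.\tag{9}$$
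For $q\ge1$, (8) gives $\lambda(r)=m^{q-1}\mu^{\beta+q}$, the relation used in [1].

### 2.1. Error Decomposition

We modify the decomposition of [1, 8] by keeping the regularizer inside the sample error.

**Proposition 2.** *For $\lambda,\mu>0$ we have $\frac12\mathcal R(\pi(f_{\mathbf z,\lambda}))=S_1+S_2+P+D(\mu)$, where*
$$\begin{aligned}S_1&=\mathcal R_{\mathbf z}(f_\mu)-\mathcal R(f_\mu),\\ S_2&=\tfrac12\mathcal R(\pi(f_{\mathbf z,\lambda}))-\mathcal R_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))-\lambda\|\alpha^{\mathbf z}\|_q^q,\\ P&=\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))+\lambda\|\alpha^{\mathbf z}\|_q^q-\mathcal E_{\mathbf z}(f_\mu)-\mu\|f_\mu\|_K^2.\end{aligned}$$

*Proof.* Add the three terms and use $D(\mu)=\mathcal R(f_\mu)+\mu\|f_\mu\|_K^2$. □

We call $S_1+S_2$ the sample error and $P$ the hypothesis error.

### 2.2. Covering Number Estimate

Both errors are controlled through the coefficient balls
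$$\mathcal A_{\mathbf u}=\Big\{\sum_{i=1}^n\alpha_iK_{u_i}:|\alpha|_*\le1\Big\},\qquad\mathbf u\in X^n.$$
The analysis in [1] uses the inclusion $\mathcal A_{\mathbf u}\subset\kappa\mathcal B_1$. We show that (7) makes $\mathcal A_{\mathbf u}$ much smaller than this. The first step adapts a determinant argument from the theory of greedy algorithms [9, 10].

**Lemma 3.** *Under (7), for every integer $k\ge1$ there is an orthogonal projection $\Pi_k$ on $\mathcal H_K$ of rank at most $k$ such that*
$$\sup_{x\in X}\|(I-\Pi_k)K_x\|_K\le e\,c_p^{1/p}k^{1/2-1/p}.$$

*Proof.* Start with $\Pi_0=0$. Let $t_k$ maximize $\|(I-\Pi_{k-1})K_x\|_K$ over $x\in X$, call the maximum $\varrho_k$, and let $\Pi_k$ project onto the span of $K_{t_1},\dots,K_{t_k}$. The numbers $\varrho_k$ are nonincreasing, and $\det(K(t_i,t_j))_{i,j\le k}=\prod_{j\le k}\varrho_j^2$.

Hence the ellipsoid $\{(f(t_j))_{j\le k}:f\in\mathcal B_1\}$ has $\prod_{j\le k}\varrho_j$ times the volume of the Euclidean unit ball. By (7), it is covered by at most $e^k$ Euclidean balls of radius $\sqrt k(c_p/k)^{1/p}$. Comparing volumes gives
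$$\varrho_{k+1}^k\le\prod_{j\le k}\varrho_j\le\big(e\sqrt k\,(c_p/k)^{1/p}\big)^k.\qquad□$$

**Proposition 4.** *Under (7), for every $n\ge3$, every $\mathbf u\in X^n$ and every finite sequence $\mathbf x$ in $X$,*
$$\log\mathcal N(\mathcal A_{\mathbf u},d_{\mathbf x},\eta)\le C(\ell_n/\eta)^\nu,\qquad\eta>0.$$

*Proof.* Write $\mathcal A=\mathcal A_{\mathbf u}$, and let $\mathcal N_K$ denote covering numbers in $\|\cdot\|_K$. We first prove that, for all real $k\ge1$,
$$\log\mathcal N_K(\mathcal A,C\ell_nk^{-b-1/p})\le Ck.\tag{10}$$

*Case $q\ge1$.* It suffices to treat powers of two. Let $g$ be a standard Gaussian vector in the span of the functions $(I-\Pi_k)K_{u_i}$, and put $G_i=\langle g,(I-\Pi_k)K_{u_i}\rangle_K$. By Lemma 3, each $G_i$ has standard deviation at most $Ck^{1/2-1/p}$.

The supremum of $\langle g,\cdot\rangle_K$ over $(I-\Pi_k)\mathcal A$ is $\max_i|G_i|$ if $q=1$. If $q>1$, it is $(\frac1n\sum_i|G_i|^{q'})^{1/q'}$ with $q'=q/(q-1)$. In both cases its mean $w$ is at most $C\ell_nk^{1/2-1/p}$. Put $\eta_k=\max\{1,\kappa\}\ell_nk^{-1/p}$. Sudakov's inequality [11] gives
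$$\log\mathcal N_K((I-\Pi_k)\mathcal A,\eta_k/2)\le C(w/\eta_k)^2\le Ck.$$

The image under $\Pi_{2k}$ of a ball of radius $\eta_k$ lies in a space of dimension at most $2k$. It is therefore covered by $(1+4\cdot2^{1/p})^{2k}$ balls of radius $\eta_{2k}/2$. Since $\mathcal A\subset\Pi_{2k}\mathcal A+(I-\Pi_{2k})\mathcal A$,
$$\mathcal N_K(\mathcal A,\eta_{2k})\le e^{Ck}\mathcal N_K(\mathcal A,\eta_k).$$
As $\mathcal N_K(\mathcal A,\eta_1)=1$, iteration proves (10).

*Case $q<1$.* Put $j=\min\{\lfloor k/\log n\rfloor,n\}$. Split each $\alpha$ with $\|\alpha\|_q\le1$ into its $j$ entries of largest modulus and a remainder.

The first part gives a function of norm at most $\kappa$ in one of at most $n^j$ subspaces of dimension at most $j$. If $j=0$, this function is zero. Otherwise the logarithm of the covering number of these functions, at radius $k^{-b-1/p}$, is at most $Cj(\log n+\log k)$. This is at most $Ck$, because $j\log k\le j\log n+j\log(k/j)\le2k$.

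The remainder vanishes if $j=n$. Otherwise its entries have modulus at most $(j+1)^{-1/q}$, so its $l^1$ norm is at most $(j+1)^{-b}\le(k^{-1}\log n)^b$. By the case $q=1$, the corresponding functions are covered by $e^{Ck}$ balls of radius $C(k^{-1}\log n)^b(\log n)^{1/2}k^{-1/p}$. This proves (10).

Finally, by (7), an $\mathcal H_K$-ball of radius $R$ is covered by $e^{c_pk}$ balls of $d_{\mathbf x}$-radius $Rk^{-1/p}$. Together with (10), this gives
$$\log\mathcal N(\mathcal A,d_{\mathbf x},C_1\ell_nk^{-1/\nu})\le Ck,\qquad k\ge1,$$
where we may take $C_1\ge\kappa^2$. For $\eta\ge C_1\ell_n$, one ball suffices. □

### 2.3. Hypothesis Error Estimate

As in [1, 12], the solution of (1) serves as a stepping stone. For $q<1$ it must first be made sparse. We do this by iterated partial colouring, a method known from the approximation of zonoids [13, 14].

**Lemma 5.** *Assume (7) and let $\mathbf x=(x_i)_{i\le m}$. For every $\alpha\in\mathbb R^m$ and $N\ge1$, there is $\alpha'\in\mathbb R^m$ with at most $CN$ nonzero entries such that*
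$$\|\alpha'\|_1\le e\|\alpha\|_1,\qquad d_{\mathbf x}(f_\alpha,f_{\alpha'})\le C\|\alpha\|_1N^{-a}.$$

*Proof.* Suppose $\alpha$ has $n\ge n_0$ nonzero entries, where $n_0\ge16$ is a large absolute constant, and put $R=\|\alpha\|_1$. Let $J$ index the $k=\lceil n/2\rceil$ nonzero entries of smallest modulus. Each of them has modulus at most $2R/n$.

Consider the functions $\sum_{i\in J}\omega_i\alpha_iK_{x_i}$ with $\omega\in\{\pm1\}^J$. By Proposition 4 with $q=2$, they are covered by at most $e^{k/20}$ balls of $d_{\mathbf x}$-radius $CRn^{-a}$. The numbers $\sum_{i\in J}\omega_i|\alpha_i|$ lie in a union of $2n$ intervals of length $R/n$.

Since $2ne^{k/20}<e^{k/8}$, more than $2^ke^{-k/8}$ sign vectors share both a ball and an interval. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ elements. So two of these vectors, $\omega$ and $\omega'$, differ in more than $k/4$ places.

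Put $\chi=(\omega-\omega')/2$. After exchanging $\omega$ and $\omega'$ if necessary, $\chi_i=-1$ for at least $n/16$ indices. Replace $\alpha_i$ by $(1+\chi_i)\alpha_i$ for $i\in J$. The new vector has at most $15n/16$ nonzero entries and $l^1$ norm at most $(1+1/n)R$. The function moves by at most $CRn^{-a}$ in $d_{\mathbf x}$.

Repeat this step while $n>\max\{N,n_0\}$. The support sizes decrease geometrically, so over all steps $\sum1/n\le16/n_0\le1$ and $\sum n^{-a}\le CN^{-a}$. Both estimates follow. □

**Theorem 6.** *Assume (7). Let $r\in(0,1]$, and take $\mu$ and $\lambda=\lambda(r)$ from (8). Then $P\le Cr$ for every sample.*

*Proof.* The subgradients of $V(y,\cdot)$ lie in $[-1,1]$. The optimality condition for (1) therefore gives $\tilde f_{\mathbf z,\mu}=f_{\tilde\alpha}$ with $|\tilde\alpha_i|\le1/(2\mu m)$.

If $q\ge1$, set $\alpha'=\tilde\alpha$; then $|\alpha'|_*\le A$. If $q<1$, obtain $\alpha'$ from $\tilde\alpha$ by Lemma 5. Then $|\alpha'|_*\le(CN)^b\|\alpha'\|_1\le CA$ by Hölder's inequality, and $d_{\mathbf x}(f_{\alpha'},f_{\tilde\alpha})\le CN^{-a}/\mu=Cr$.

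In either case, (2), (9), the Lipschitz property of $V$, and (1) give
$$\begin{aligned}\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))+\lambda\|\alpha^{\mathbf z}\|_q^q&\le\mathcal E_{\mathbf z}(f_{\alpha'})+\lambda\|\alpha'\|_q^q\\&\le\mathcal E_{\mathbf z}(\tilde f_{\mathbf z,\mu})+Cr\le\mathcal E_{\mathbf z}(f_\mu)+\mu\|f_\mu\|_K^2+Cr.\qquad□\end{aligned}$$

## 3. Sample Error and Learning Rate

For $0<q<\infty$ define
$$\frac1\theta=2-s+\frac p{2\beta}+\frac p2\cdot\frac{s+pb}{2+pb},\qquad r_m=\Big(\frac{\ell_m^\nu}m\Big)^\theta,\qquad\bar r_m=\max\{r_m,\,m^{-2\beta/(1+\beta)}\}.\tag{11}$$
For $q\ge1$ this agrees with (4). Since $1\le\ell_m^\nu\le\log m$, we have $m^{-\theta}\le r_m\le1$. Substituting (8) and $\nu=p/(2+pb)$ gives
$$(\ell_mAr^{-s/2})^\nu=\ell_m^\nu\,r^{2-s-1/\theta}=mr^{2-s}(r_m/r)^{1/\theta}.\tag{12}$$

### 3.1. Sample Error Estimate

For $S_1$ we quote [1, Lemma 12].

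**Lemma 7.** *Under (6), for every $t>0$, with probability at least $1-2e^{-t}$,*
$$S_1\le\frac{7\kappa t}{6m}\sqrt{\frac{D(\mu)}\mu}+\frac{8(M+\varepsilon)t}{3m}+\Big(\frac{2c_st}m\Big)^{1/(2-s)}+D(\mu).$$

For $S_2$ we use an offset Rademacher process [15] and symmetrize its Laplace transform, as in [16]. The dependence of the class on the sample is handled by passing to a double sample, as in [17]. Let $\|v\|_{(m)}^2=\frac1m\sum_iv_i^2$, and let $\omega_1,\dots,\omega_m$ be independent uniform signs.

**Lemma 8.** *Let $\sigma,H>0$, and suppose that $T\subset\mathbb R^m$ satisfies $\log\mathcal N(T,\|\cdot\|_{(m)},\eta)\le H(\sigma/\eta)^\nu$ for all $\eta>0$. Then, for every $\tau>0$,*
$$\log\mathbb E\exp\sup_{v\in T}\sum_{i=1}^m(\tau\omega_iv_i-2\tau^2v_i^2)\le C(H+m\tau^2\sigma^2).$$

*Proof.* Partition $T$ into at most $e^H$ cells of diameter at most $2\sigma$. For a cell $T'$, put $\varrho=\inf_{T'}\|v\|_{(m)}$ and $G=\sup_{T'}\sum_ig_iv_i$, where the $g_i$ are independent standard Gaussian variables. Dudley's inequality [11] gives
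$$\mathbb EG\le C\sqrt m\int_0^{2\sigma}\sqrt{H(\sigma/\eta)^\nu}\,d\eta\le C\sigma\sqrt{mH}.$$
As a function of $(g_i)$, $G$ has Lipschitz constant at most $\sqrt m(\varrho+2\sigma)$. By Gaussian concentration [18], $\log\mathbb Ee^{tG}\le t\mathbb EG+t^2m(\varrho+2\sigma)^2/2$.

Write $g_i=\omega_i|g_i|$, apply Jensen's inequality, and use $(\mathbb E|g_1|)^2\ge1/2$. This gives
$$\log\mathbb E\exp\Big(\tau\sup_{T'}\sum_i\omega_iv_i\Big)\le\log\mathbb Ee^{\tau G/\mathbb E|g_1|}\le C\tau\sigma\sqrt{mH}+2m\tau^2\varrho^2+8m\tau^2\sigma^2.$$
On $T'$ the quadratic offset is at least $2m\tau^2\varrho^2$, which cancels the middle term. Summing the exponential moments over the cells finishes the proof. □

**Proposition 9.** *Assume (6) and (7). Let $r_m\le r\le1$ and $\lambda=\lambda(r)$. Then $\mathbb E\exp(c_0S_2/r)\le C$, where $c_0=\min\{1/(64c_s),1/(32B)\}$.*

*Proof.* Put $\tau=c_0r^{1-s}$ and $\gamma=32\tau$. Then $\gamma B\le1$, and (6) gives
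$$\gamma\mathbb Eh_f^2\le\tfrac12r^{1-s}(\mathbb Eh_f)^s\le\tfrac12(r+\mathbb Eh_f).\tag{13}$$
For integers $j\ge1$ define
$$Q_j=\sup_{f\in jA\mathcal A_{\mathbf x}}\Big\{\mathbb Eh_f-\frac1m\sum_ih_f(z_i)-\gamma\mathbb Eh_f^2\Big\}.$$

Let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $\mathbf u=(\mathbf x,\mathbf x')$. Then $\mathcal A_{\mathbf x}\subset2\mathcal A_{\mathbf u}$. Put $\psi(t)=t-\gamma t^2/2$ and $v_i(f)=\psi(h_f(z_i'))-\psi(h_f(z_i))$. Since $\psi$ is 2-Lipschitz on $[-B,B]$, we have $v_i(f)^2\le8(h_f(z_i)^2+h_f(z_i')^2)$. Hence
$$h_f(z_i')-h_f(z_i)-\gamma h_f(z_i')^2=v_i(f)-\frac\gamma2\big(h_f(z_i)^2+h_f(z_i')^2\big)\le v_i(f)-2\tau v_i(f)^2.$$
Exchanging $z_i$ and $z_i'$ leaves $\mathcal A_{\mathbf u}$ unchanged and reverses the sign of $v_i$. Jensen's inequality in $\mathbf z'$, followed by random exchanges, gives
$$\mathbb Ee^{m\tau Q_j}\le\mathbb E\exp\sup_{f\in2jA\mathcal A_{\mathbf u}}\sum_i\big(\tau\omega_iv_i(f)-2\tau^2v_i(f)^2\big).$$

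Condition on $\mathbf z$ and $\mathbf z'$, and note that $\|v(f)-v(g)\|_{(m)}\le4d_{\mathbf u}(f,g)$. By Proposition 4 and (12), Lemma 8 applies with $\sigma=r^{s/2}$ and $H=Cj^\nu mr^{2-s}$. Thus
$$\log\mathbb Ee^{m\tau Q_j}\le Cj^\nu mr^{2-s}.$$
Now $m\tau=(c_0/r)\,mr^{2-s}$, and $mr^{2-s}\ge1$ because $\theta(2-s)<1$. Jensen's inequality therefore gives $\mathbb Ee^{c_0Q_j/r}\le e^{Cj^\nu}$. Let $Q=\sup_{j\ge1}\{Q_j-r(j-1)^q\}$. Since $\nu<q$,
$$\mathbb Ee^{c_0Q/r}\le\sum_{j\ge1}\exp\big(Cj^\nu-c_0(j-1)^q\big)\le C.$$

Finally, choose $j$ with $j-1\le|\alpha^{\mathbf z}|_*/A\le j$. Then (9) and (13) give $S_2\le Q_j+r/2-r(j-1)^q\le Q+r/2$. □

### 3.2. Deriving Learning Rates

**Theorem 10.** *Let $0<q<\infty$ and assume (5), (6) and (7). Let $\lambda(\cdot)$ be given by (8), and $r_m,\bar r_m$ by (11).*

*(i) With $\lambda=\lambda(r_m)$,*
$$\mathbb E\big[\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\big]\le Cr_m.$$

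*(ii) With $\lambda=\lambda(\bar r_m)$, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le C\,\bar r_m\log\frac3\delta.$$

*Proof.* Let $r=r_m$ in (i) and $r=\bar r_m$ in (ii). Apply Proposition 2 with $\mu=r^{1/\beta}$. By (5) and Theorem 6, $P+D(\mu)\le Cr$.

For (i), note that $\mathbb ES_1=0$, and that $\mathbb ES_2\le Cr$ by Proposition 9 and Jensen's inequality.

For (ii), put $t=\log(3/\delta)>1$. By Proposition 9 and Markov's inequality, $S_2\le Crt$ with probability at least $1-e^{-t}$. We also have $m^{-1/(2-s)}\le r$, and $\mu^{(\beta-1)/2}/m\le r$ because $r\ge m^{-2\beta/(1+\beta)}$. So Lemma 7 gives $S_1\le Crt$ with probability at least $1-2e^{-t}$. □

**Remark 11.** For $q\ge1$,
$$\frac1{\theta_0}-\frac1\theta=\frac p{2\beta}+\frac{ps}4+\frac pq>0.$$
Part (i) therefore always has a larger exponent than (3). So does part (ii), except when the exponent in (3) already equals $2\beta/(1+\beta)$. The next section shows that in that case no bound of this form has a larger exponent.

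## 4. Lower Bounds

**Theorem 12.** *Fix $0\le\varepsilon<M$, $0<q<\infty$, $0<p<2$, $0<\beta\le1$ and $0\le s\le1$. There are a Mercer kernel on $X=[0,1]$ satisfying (7) and positive constants $c_\beta,c_s,c,C$ such that the following holds for all large $m$.*

*(i) Some distribution satisfying (5) and (6) has*
$$\mathbb P\big\{\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge c\,r_m\text{ for all }\lambda>0\big\}\ge1-e^{-m^c}.$$

*(ii) Some distribution satisfying (5) and (6) has*
$$\mathbb P\big\{\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge c\,\bar r_m\text{ for all }\lambda>0\big\}\ge m^{-C}.$$

These are worst-case bounds: the distributions depend on $m$, while the kernel and the constants do not. The condition $\varepsilon<M$ excludes only the case where the zero function has zero loss.

In this section $m$ is large, and constants depend only on $M,\varepsilon,q,p,\beta,s$. We write $\asymp$ for equality up to such constants.

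### 4.1. Construction of the Kernel

The set
$$U=\Big\{v\in l^2:\sum_{i\ge k}v_i^2\le k^{1-a}\text{ for all }k\ge1\Big\}$$
is compact and convex. Every nonempty compact metric space is a continuous image of the Cantor set. Extending such a map affinely across the gaps gives a continuous surjection $\Phi:[0,1]\to U$.

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $\kappa=1$, and $\mathcal H_K$ consists of the functions $\langle g,\Phi(\cdot)\rangle$, $g\in l^2$, with norm $\|g\|$.

**Lemma 13.** *This kernel satisfies (7).*

*Proof.* Fix $\mathbf u\in X^n$, and let $s_1\ge s_2\ge\cdots$ be the singular values of the evaluation map $l^2\to(\mathbb R^n,\|\cdot\|_{(n)})$. Its restriction to the coordinates $i\ge k$ has squared Hilbert–Schmidt norm at most $k^{1-a}$. Hence $ks_{2k-1}^2\le\sum_{i\ge k}s_i^2\le k^{1-a}$, and so $s_k\le Ck^{-1/p}$.

By Carl's inequality [19], this decay implies that the image of the unit ball is covered by $2^{k-1}$ balls of radius $Ck^{-1/p}$, for every $k\ge1$. This gives (7). □

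We identify each point of $U$ with one of its preimages, and denote the standard basis of $l^2$ by $(e_i)$. A vector supported on the first $k$ coordinates belongs to $U$ whenever its squared norm is at most $k^{1-a}$.

### 4.2. Small Regularization Parameters

Let $r$ be $r_m$ or $\bar r_m$. Then $\log(1/r)\asymp\log m$ and $mr^{2-s}\ge m^c$. Put $M_0=\min\{1,M-\varepsilon\}$ and
$$L=\Big\lfloor\frac18\log_2\frac1r\Big\rfloor,\quad d=L\Big\lceil\frac{mr^{2-s}}L\Big\rceil,\quad n=\frac m{4d},\quad\xi=n^{-1/2},\quad\sigma=M_0r^{s/2}.$$
Thus $L\asymp\log m$, $d\asymp mr^{2-s}$, $n\ge m^c$ and $\sigma\xi\asymp r$.

Let $k_0=(2d)^{1-a}$, and split $\{1,\dots,d\}$ into groups of size $L$. We call $\rho$ *admissible* if it has the following form.

1. Each point $u_j=\sqrt{k_0}\,e_{2j}$, $j\le d$, has mass $1/(4d)$. Its output is $\varepsilon+\sigma$ with probability $(1-\xi)/2$, and $-\varepsilon$ otherwise.
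2. For each nonempty subset $J$ of a group, the point $v_J=L^{-1/2}\sum_{j\in J}u_j$ has mass $2^L/m$ and output $-\varepsilon$. These points have total mass at most $d4^L/m\le Cr^{3/4}$.
3. Finitely many nonzero points supported on odd coordinates have total mass at most $1/2$ and deterministic outputs.
4. The remaining mass is at the origin, with output $-\varepsilon$.

Items 1 and 2 form the *even part*, and item 3 is the *odd part*. The two parts are orthogonal. The objective in (2) is therefore a sum of separate objectives for the coefficients of the even part, the odd part and the origin. A minimizer minimizes each of them.

For $t\in\mathbb R$, let $[t]$ be the point of $[0,\sigma]$ nearest to $t$. We shall use
$$V(-\varepsilon,t)\ge t_+,\qquad V(\varepsilon+\sigma,t)\ge(\sigma-t)_+,\tag{14}$$
where equality holds for $t\in[0,\sigma]$.

**Lemma 14.** *Every admissible $\rho$ satisfies (6), with $c_s$ independent of $m$ and of the odd part. One may take $f^*=0$ outside the odd part, and*
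$$\mathcal R(\pi(f))\ge\frac\xi{4d}\sum_{j=1}^d[f(u_j)].\tag{15}$$

*Proof.* By (14) and $\xi\le1/2$, predicting $t$ instead of $0$ at $u_j$ raises the conditional risk by at least $\xi[t]+\frac14|t-[t]|$. At the points $v_J$ and at the origin, the prediction $0$ has zero loss. This proves (15) and the statement about $f^*$.

At $u_j$, with $t=\pi(f)(u_j)$, we have $h_f^2\le t^2\le2[t]^2+2B|t-[t]|$. At a point with deterministic output, $0\le h_f\le B$. Writing $R=\mathbb Eh_f\le B$, we obtain
$$\mathbb Eh_f^2\le2\min\{\sigma^2,\sigma R/\xi\}+8BR\le\big(2\sigma^2(\sigma\xi)^{-s}+8B^{2-s}\big)R^s.$$
The factor in parentheses is bounded, since $\sigma^2\le r^s$ and $\sigma\xi\asymp r$. □

The next lemma shows that the scheme fits the noise when $\lambda$ is small.

**Lemma 15.** *Let $W=\sigma d^{1/\nu}/\ell_m$. There are $c_1,c>0$ such that, for every admissible $\rho$, with probability at least $1-e^{-m^c}$,*
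$$\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge cr\qquad\text{for all }\lambda\le\lambda_*:=c_1r\,m^{(q-1)_+}W^{-q}.$$

*Proof.* Let $\Delta_j$ be the number of samples equal to $(u_j,\varepsilon+\sigma)$ minus the number equal to $(u_j,-\varepsilon)$. It has mean $-\sqrt n$ and variance $n(1-1/m)$. By the Lindeberg central limit theorem, $\Delta_j/\sqrt n$ tends in law to a normal variable with mean $-1$ and variance $1$. So $\mathbb E(\Delta_j)_+\ge5c_2\sqrt n$ for an absolute constant $c_2>0$. With $T=\sqrt n/c_2$, we also have
$$\mathbb E(\Delta_j-T)_+\le\frac{\mathbb E\Delta_j^2}{4T}\le\frac{c_2\sqrt n}2.$$

Changing one sample changes each of the two sums below by at most 2. By the bounded differences inequality [18], with probability at least $1-2e^{-cd}$,
$$\sum_j(\Delta_j)_+\ge4c_2d\sqrt n,\qquad\sum_j(\Delta_j-T)_+\le c_2d\sqrt n.\tag{16}$$
The even part has at most $m$ points, each with expected count at least $m^c$. By Chernoff's bound, with probability at least $1-e^{-m^c}$ for a smaller $c$, (16) holds and all these counts are within a factor 2 of their means. We work on this event and put $\Gamma=c_2\sigma d\sqrt n/m\asymp r$.

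We first construct coefficients $\alpha$ on the even part with $|\alpha|_*\le CW$, such that $f_\alpha(u_j)=\sigma$ when $\Delta_j>0$ and $f_\alpha(u_j)=0$ otherwise.

- If $q>1$, then for each $j$ with $\Delta_j>0$, divide the weight $\sigma/k_0$ equally among the samples at $u_j$. This gives $|\alpha|_*\le m\max_i|\alpha_i|\le C\sigma d^a=CW$.
- If $q\le1$, let $J$ be the set of indices in a given group with $\Delta_j>0$. If $J$ is nonempty, give the weight $\sigma\sqrt L/k_0$ to one sample at $v_J$. Doing this for every group gives $|\alpha|_*\le(d/L)^{1+b}\sigma\sqrt L/k_0\le CW$.

Compare $f_\alpha$ with the zero function. By (16), it lowers the empirical error at the points $u_j$ by at least $4\Gamma$. Its empirical error at the points $v_J$ is at most
$$2d4^L\sqrt L\,\sigma/m\le Cr^{5/4}\sqrt L\le\Gamma.$$
For $\lambda\le\lambda_*$ and small $c_1$, its penalty is at most $\Gamma$.

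The zero function has no penalty and no loss at the points $v_J$. So every minimizer must lower the empirical error at the points $u_j$ by at least $2\Gamma$. Put $t_j=[f_{\mathbf z,\lambda}(u_j)]$. Then (14) and (16) give
$$2\Gamma\le\frac1m\sum_j\Delta_jt_j\le\frac Tm\sum_jt_j+\Gamma.$$
By (15), $\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge\xi m\Gamma/(4dT)=c_2\Gamma$. □

### 4.3. Large Regularization Parameters

It remains to choose the odd part so that (5) holds and the scheme also fails for $\lambda>\lambda_*$.

*Proof of Theorem 12(i).* Take $r=r_m$, with $\mu,N,A$ as in (8). By (12), $W\asymp A$. Hence $\lambda_*\ge c_3\lambda(r)$ for a constant $c_3>0$ that does not depend on the odd part.

Let $N'=\lceil N\rceil$ and $k_1=\zeta(2N')^{1-a}$, where the constant $\zeta\in(0,1]$ is chosen below. The odd part consists of the points $w_j=\sqrt{k_1}\,e_{2j-1}$, $j\le N'$, each with mass $1/(2N')$ and output $\varepsilon+r$.

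The zero function has excess error $r/2$. The function $(r/k_1)\sum_jK_{w_j}$ has excess error $0$ and squared norm $N'r^2/k_1\le Cr/(\zeta\mu)$. Therefore, for every $\mu'>0$,
$$D(\mu')\le C\zeta^{-1}r\min\{1,\mu'/\mu\}\le C\zeta^{-1}(\mu')^\beta.$$
This proves (5).

Let $\lambda>\lambda_*$, and let $\alpha^o$ be $\alpha^{\mathbf z}$ with all entries outside the odd part set to zero. Comparison with zero coefficients on the odd part gives $\lambda\|\alpha^o\|_q^q\le r$. By (9), $|\alpha^o|_*\le c_3^{-1/q}A$.

Suppose that $f_{\mathbf z,\lambda}(w_j)\ge r/2$ for at least half of the indices $j$. For each such $j$, the coefficients at $w_j$ sum to at least $r/(2k_1)$. Use $|\alpha^o|_*\ge\|\alpha^o\|_1$ if $q\ge1$, and subadditivity of $t^q$ if $q<1$. In both cases,
$$|\alpha^o|_*\ge\Big(\frac{N'}2\Big)^{1+b}\frac r{2k_1}\ge c\zeta^{-1}rN^{a+b}=c\zeta^{-1}A.$$
For a small enough constant $\zeta$ this is a contradiction. So $f_{\mathbf z,\lambda}(w_j)<r/2$ for at least half of the indices, and $\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge r/8$. Lemmas 13–15 complete the proof. □

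*Proof of Theorem 12(ii).* If $2\beta/(1+\beta)\ge\theta$, then $\bar r_m=r_m$ and (i) applies. Otherwise $\beta<1$, and we take $r=\bar r_m=m^{-2\beta/(1+\beta)}$. Put $\Lambda=8mr$, which grows like a positive power of $m$.

We have $\lambda_*\ge m^{-C}$ and $\lambda\|\alpha^{\mathbf z}\|_q^q\le\mathcal E_{\mathbf z}(0)\le M$. So there is a constant $k>0$, independent of the odd part, such that
$$\|f_{\mathbf z,\lambda}\|_K\le m(M/\lambda)^{1/q}\le m^k\qquad\text{for all }\lambda>\lambda_*.\tag{17}$$

Let $c_4=3^{(1-a)/2}/2$. The odd part consists of two points:

- $w=c_4e_1/\Lambda$, with mass $r$ and output $\varepsilon+M_0$;
- $w'=c_4(e_1+m^{-k}e_3)$, with mass $m^{-k'}$ and output $-\varepsilon$.

Consider the functions given by the vectors $0$, $(M_0\Lambda/c_4)e_1$ and $(M_0\Lambda/c_4)(e_1-m^ke_3)$. Their excess errors are $rM_0$, $m^{-k'}\Lambda M_0$ and $0$. Hence, for every $\mu'>0$,
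$$\begin{aligned}D(\mu')&\le C\min\{r,\mu'\Lambda^2\}+C\min\{m^{-k'}\Lambda,\,\mu'\Lambda^2m^{2k}\}\\&\le C(\mu')^\beta\big\{r^{1-\beta}\Lambda^{2\beta}+(m^{-k'}\Lambda)^{1-\beta}(\Lambda m^k)^{2\beta}\big\}.\end{aligned}$$
The first term in braces equals $8^{2\beta}$. Since $\beta<1$, the second is bounded when the constant $k'$ is large enough. Thus (5) holds.

Consider the event that the conclusion of Lemma 15 holds, $w$ is sampled at most $2mr$ times, and $w'$ is sampled at least once. Its probability is at least $m^{-k'}-2e^{-m^c}\ge m^{-k'}/2$.

On this event, comparison with zero coefficients on the odd part gives $f_{\mathbf z,\lambda}(w')\le2mrM_0=\Lambda M_0/4$. For $\lambda>\lambda_*$, (17) gives $|f_{\mathbf z,\lambda}(w')-\Lambda f_{\mathbf z,\lambda}(w)|\le1$. It follows that
$$f_{\mathbf z,\lambda}(w)\le M_0/4+1/\Lambda\le M_0/2,$$
and so $\mathcal R(\pi(f_{\mathbf z,\lambda}))\ge rM_0/2$. □

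**Remark 16.** Theorem 12 holds for all $\lambda$ simultaneously, so it covers every tuning rule, including rules that use the data or know $\rho$. By part (i), the order $r_m$ in Theorem 10(i) is exact. By part (ii), with $\delta$ a negative power of $m$, a uniform bound $C\log(3/\delta)\,m^{-\vartheta}$ requires $\vartheta\le\min\{2\beta/(1+\beta),\theta\}$. The exponent in Theorem 10(ii) is therefore also exact.

We close with a comparison between (2) and the classical scheme (1). Under (5)–(7), the oracle inequality [6, Theorem 7.23] gives the projected solution of (1) the exponent $\min\{2\beta/(1+\beta),\theta_1\}$, where
$$\frac1{\theta_1}=2-s+\frac p{2\beta}-\frac{p(1-s)}2.$$
Since $1/\theta-1/\theta_1\ge p(2-s)/4>0$, coefficient regularization is polynomially slower in the worst case whenever $\theta<2\beta/(1+\beta)$. This condition always holds when $\beta=1$.

For example, take $\beta=s=p=1$. The exponent in [1] is $2q/(5q+2)$, which is $2/7$ at $q=1$ and always below $2/5$. The exact exponent of (2) is $4/7$ for every $q\ge1$, while (1) attains $2/3$. The comparison at the end of [1] is made in the limit $p\to0$, where $\theta_0$, $\theta$ and $\theta_1$ all tend to $1/(2-s)$, so it does not show this gap.
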